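# An Elementary Proof of the Gaussian Approximation for a Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muminov and Soatov bounded the two remainders that arise when the centred cubic spline estimator of a density is replaced by a Gaussian process. We give a short, self-contained proof of their theorem under the original assumptions: the density is positive and continuously differentiable on [0, 1], and the mesh h satisfies h → 0 and nh → ∞. The proof needs neither the explicit spline kernel, nor extreme value theory, nor the Komlós–Major–Tusnády theorem. It also shows that one term of the original tail bound can be dropped.

**Keywords:** Spline Estimator, Gaussian Approximation, Maximum Principle, Quantile Coupling

## 1. Introduction

Confidence bands for an unknown density were obtained by Smirnov [1] for histograms and by Bickel and Rosenblatt [2] for kernel estimators. The method of [2] replaces the empirical process by a Gaussian one and controls the errors through integration by parts. Giné and Nickl [3] extended it to wavelet estimators, using the strong approximation of Komlós, Major and Tusnády (KMT) [4]. The cubic spline estimator was studied by Lii and Rosenblatt [5] and Lii [6]. Its uniform Gaussian approximation is the theorem of Muminov and Soatov [7].

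The argument in [7], the only proof of that theorem we know, starts from the explicit inverse of the spline matrix. It separates near cells from distant ones, expands the maximum of many normal variables asymptotically, and invokes the KMT theorem. The decay of the kernel and the lower bound for its norm are stated there without proof.

Two observations remove these steps. First, all that is needed about the spline is one weighted inequality, which follows from a maximum principle. Second, the estimator depends only on the cell counts, so the whole empirical process need not be approximated. After Poissonization the counts are independent and can be coupled with normal variables one at a time. The cost of Poissonization has order $\sqrt{h\log n}$, a term that the theorem already allows.

The tools have known origins. The integration by parts comes from [2], and diagonal dominance is classical in spline theory [8]. Brown, Carter, Low and Zhang [9] combined Poissonization, square roots and quantile couplings to compare statistical experiments. Our Lemma 2 is a Poisson analogue of Tusnády's inequality (see [10]). Sharper bounds on the Poisson distribution function than those used for it are due to Bohman [11] and to Harremoës and Tusnády [12]. We prove ours by the sign-change method of Alfers and Dinges [13] and Zubkov and Serov [14].

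Section 2 defines the estimator and states the theorem and two lemmas. Section 3 proves all three.

## 2. Results

Let $X_1,X_2,\dots$ be independent with density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For an integer $N=N(n)\ge2$ put $h=1/N$, $x_k=kh$ and $I_j=(x_j,x_{j+1}]$. Write $\Delta_ju=u(x_{j+1})-u(x_j)$ and $\|u\|=\sup_{[0,1]}|u|$. The index $j$ always runs over $0,\dots,N-1$.

Given numbers $d_j$, let $S$ be a $C^2$ cubic spline with knots $x_k$ such that
$$\Delta_jS=d_j,\qquad hS'(0)=d_0,\qquad hS'(1)=d_{N-1}.$$
Its derivative is uniquely determined and linear in the data, so we may write
$$hS'(x)=\sum_jE_j(x)\,d_j .$$
The estimator $S_n'$ of $f$ corresponds to $d_j=\Delta_jF_n$. The kernel of [6,7] is $W_N(x,y)=E_j(x)$ for $y\in I_j$, and
$$\sigma_N^2(x)=\frac1h\int_0^1W_N^2(x,y)\,dy=\sum_jE_j^2(x).$$

Let $F_n^*$ be the empirical distribution function of $F(X_1),\dots,F(X_n)$, and let $Y_n(t)=\sqrt n\,(F_n^*(t)-t)$. For a Wiener process $\omega_n$ on $[0,1]$, the two remainders are
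$$\eta_n^{(1)}(x)=\frac1{\sigma_N(x)\sqrt{hf(x)}}\int_0^1W_N(x,y)\Big[\sqrt{f(y)}-\sqrt{f(x)}\Big]\,d\omega_n(y),$$
$$\xi_n^{(2)}(x)=\frac1{\sigma_N(x)\sqrt{hf(x)}}\int_0^1W_N(x,y)\,d\big[Y_n(F(y))-\omega_n(F(y))\big].$$
Subtracting $\xi_n^{(2)}$ from the normalized deviation $\sqrt{nh}\,(S_n'-\mathbf ES_n')/(\sigma_N\sqrt f)$ leaves a Gaussian process. That process has the law of $\eta_n+\eta_n^{(1)}$, where
$$\eta_n(x)=\frac1{\sigma_N(x)\sqrt h}\int_0^1W_N(x,y)\,d\omega_n(y)$$
does not involve $f$.

As in [7], we suppose that $h\to0$ and $nh\to\infty$, and that

1) $f\ge C_0>0$ on $[0,1]$;

2) $f$ is continuously differentiable on $[0,1]$.

Constants may depend on $f$, as they do in the proof in [7], but not on $n$, $N$ or $\varepsilon$.

**Theorem.** *Under these assumptions the following statements hold.*

*(a) For every Wiener process $\omega_n$ and every $\varepsilon>0$,*
$$P\big(\|\eta_n^{(1)}\|>\varepsilon\big)\le C_2\frac{\sqrt h}{\varepsilon}\exp\{-C_3\varepsilon^2/h\}.\tag{1}$$

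*(b) On an extension of the probability space there are Wiener processes $\omega_n$ such that, with probability one, for all large $n$,*
$$\|\xi_n^{(2)}\|\le C\max\Big(\frac{\log n}{\sqrt{nh}},\ \sqrt{h\log n}\Big).\tag{2}$$

*(c) The conclusion of (b) also holds for any Wiener processes whose bridges $B_n(t)=\omega_n(t)-t\omega_n(1)$ satisfy, for some positive constants $c_1,c_2,c_3$ and all $n$,*
$$P\big(\sqrt n\,\|Y_n-B_n\|>c_1\log n+z\big)\le c_2e^{-c_3z},\qquad z>0.\tag{3}$$

In [7] the right side of (1) has the additional term $C_1h/\log N$, and the Wiener processes are those with property (3) supplied by [4]. Part (b) constructs suitable processes without [4]. Part (c) shows that the particular choice made in [7] is covered as well.

**Lemma 1.** *If $x\in[x_i,x_{i+1}]$, then $\sigma_N(x)\ge1/9$, and for all numbers $d_j$,*
$$\Big|\sum_jE_j(x)\,d_j\Big|\le21\max_j\,(2/3)^{|j-i|}\,|d_j|.\tag{4}$$

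**Lemma 2.** *Let $\Pi$ be Poisson with mean $\lambda>0$, and let $V$ be uniform on $(0,1)$ and independent of $\Pi$. There is a standard normal variable $Z$, which is a function of $(\Pi,V)$, such that*
$$|\Pi-\lambda-\sqrt\lambda\,Z|\le2+Z^2/4 .$$

## 3. Proofs of the Main Results

**Proof of Lemma 1.** Put $m_k=hS'(x_k)$. On $[x_i,x_{i+1}]$ the function $hS'$ is the quadratic with end values $m_i,m_{i+1}$ and mean value $d_i$. Thus, for $x=x_i+rh$ with $0\le r\le1$,
$$hS'(x)=(1-r)(1-3r)\,m_i+r(3r-2)\,m_{i+1}+6r(1-r)\,d_i.\tag{5}$$
The boundary conditions and the continuity of $S''$ read
$$m_0=d_0,\qquad m_N=d_{N-1},\qquad m_{k-1}+4m_k+m_{k+1}=3(d_{k-1}+d_k)\quad(0<k<N).$$
This system is strictly diagonally dominant, so it has a unique solution.

Let $w_k=(3/2)^{|k-i|}$. By homogeneity we may assume $|d_j|\le w_j$ for all $j$. Choose $k$ at which $\mu=\max_k|m_k|/w_k$ is attained. If $k$ is $0$ or $N$, then $\mu\le3/2$. Otherwise, since $w_{k\pm1}\le\frac32w_k$, the $k$th equation gives $4\mu\le3\mu+\frac{15}2$. In both cases $\mu\le15/2$, and (5) yields
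$$|hS'(x)|\le|m_i|+|m_{i+1}|+\tfrac32|d_i|\le\tfrac52\mu+\tfrac32<21 .$$
This is (4).

The spline $S(y)=y/h$ shows that $\sum_jE_j(x)=1$. Since $(3/2)^{10}>42$, inequality (4) shows that the terms with $|j-i|\ge10$ contribute at most $1/2$ to this sum. The other terms, at most 19 in number, therefore sum to at least $1/2$. By the Cauchy–Schwarz inequality, $19\sigma_N^2(x)\ge1/4$, so $\sigma_N(x)\ge1/9$. ∎

**Proof of Lemma 2.** Let $\Phi$ be the standard normal distribution function and $G_k(\lambda)=P(\Pi\le k)$. For an integer $k\ge0$ put $b=k+\frac12$ and $a=k+\frac32$. We claim that
$$L(\lambda):=\Phi\big(2\sqrt b-2\sqrt\lambda\big)\ \le\ G_k(\lambda)\ \le\ \Phi\Big(\frac{a-\lambda}{\sqrt\lambda}\Big)=:U(\lambda).\tag{6}$$
Up to positive factors not depending on $\lambda$, the functions $-L'$, $-G_k'$ and $-U'$ are, respectively,
$$\lambda^{-1/2}e^{4\sqrt{b\lambda}-2\lambda},\qquad\lambda^ke^{-\lambda},\qquad(a+\lambda)\lambda^{-3/2}e^{-\lambda/2-a^2/(2\lambda)} .$$
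Hence
$$\Big(\log\frac{L'}{G_k'}\Big)'=-\Big(1-\sqrt{\frac b\lambda}\Big)^2\le0,\qquad\Big(\log\frac{G_k'}{U'}\Big)'=-\frac12\Big(1-\frac a\lambda\Big)^2-\frac1{a+\lambda}\le0 .$$
So the derivatives
$$(G_k-L)'=|G_k'|\Big(\frac{L'}{G_k'}-1\Big),\qquad(U-G_k)'=|U'|\Big(\frac{G_k'}{U'}-1\Big)$$
can change sign only from plus to minus. The differences $G_k-L$ and $U-G_k$ have nonnegative limits at $0$ and at $\infty$. They are therefore nonnegative everywhere, which proves (6).

Define $Z$ by $\Phi(Z)=(1-V)G_{\Pi-1}(\lambda)+VG_\Pi(\lambda)$, where $G_{-1}=0$. The right side is uniform on $(0,1)$, so $Z$ is standard normal. The upper bound in (6), with $k=\Pi$, gives
$$\Pi+\tfrac32\ge\lambda+\sqrt\lambda\,Z .$$
The lower bound, with $k=\Pi-1$, gives
$$\Pi-\tfrac12\le(\sqrt\lambda+Z/2)^2=\lambda+\sqrt\lambda\,Z+Z^2/4$$
when $\Pi\ge1$, and this inequality is trivial when $\Pi=0$. ∎

**Proof of the Theorem.** Put $K=189/\sqrt{C_0}$. By Lemma 1 and condition 1), for $x\in[x_i,x_{i+1}]$ and all numbers $d_j$,
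$$\frac{\big|\sum_jE_j(x)\,d_j\big|}{\sigma_N(x)\sqrt{hf(x)}}\le\frac K{\sqrt h}\max_j\,(2/3)^{|j-i|}\,|d_j|.\tag{7}$$

*Part (a).* The function $g=\sqrt f$ is continuously differentiable on $[0,1]$. For $x\in[x_i,x_{i+1}]$, the left side of (7) equals $|\eta_n^{(1)}(x)|$ when
$$d_j=\int_{I_j}(g(y)-g(x))\,d\omega_n(y)=\Big[(g(y)-g(x))\,\omega_n(y)\Big]_{y=x_j}^{y=x_{j+1}}-\int_{I_j}g'(y)\,\omega_n(y)\,dy .$$
We have
$$|x_j-x|+|x_{j+1}-x|+h\le2h(1+|j-i|)\le4h(3/2)^{|j-i|},$$
so $|d_j|\le4h(3/2)^{|j-i|}\|g'\|\,\|\omega_n\|$. With $A=1+4K\|g'\|$, inequality (7) gives the pathwise bound
$$\|\eta_n^{(1)}\|\le A\sqrt h\,\|\omega_n\| .$$
By the reflection principle, $P(\|\omega_n\|>t)\le4(1-\Phi(t))\le2t^{-1}e^{-t^2/2}$ for $t>0$. Taking $t=\varepsilon/(A\sqrt h)$ proves (1) with $C_2=2A$ and $C_3=1/(2A^2)$.

*Reduction of (b) and (c) to the cell counts.* Let $\nu_j$ be the number of $l\le n$ with $X_l\in I_j$, and let $p_j=\Delta_jF$, so that $0<p_j\le\|f\|h$. Almost surely,
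$$R_j:=\sqrt n\,\Delta_j(Y_n\circ F-\omega_n\circ F)=\nu_j-np_j-\sqrt n\,\Delta_j(\omega_n\circ F).$$
By (7), $\|\xi_n^{(2)}\|\le K(nh)^{-1/2}\max_j|R_j|$. By the Borel–Cantelli lemma, (2) follows once we show that
$$\max_j|R_j|\le C\big(\log n+h\sqrt{n\log n}\big)\tag{8}$$
outside an event of probability $O(n^{-2})$. We may assume $N\le n$, since $nh\to\infty$.

*Part (b).* For each $n$, adjoin a Poisson variable $T$ with mean $n$, $N+1$ uniform variables and a Wiener process $\tilde\omega$, all independent of one another and of $(X_l)$. Let $\Pi_j$ be the number of $l\le T$ with $X_l\in I_j$. The $\Pi_j$ are independent Poisson variables with means $np_j$. Apply Lemma 2 to each $\Pi_j$ and to $T$, using separate uniform variables. This gives independent standard normal variables $Z_j$, and a standard normal variable $Z_*$ attached to $T$.

The increments of $\tilde\omega$ over the intervals $[F(x_j),F(x_{j+1})]$ are independent of its bridges over these intervals and of its increments elsewhere. Replace them by the variables $\sqrt{p_j}\,Z_j$, which have the same joint law and are independent of $\tilde\omega$. The result is a Wiener process $\omega_n$ with $\Delta_j(\omega_n\circ F)=\sqrt{p_j}\,Z_j$. Writing $D_j=|\nu_j-\Pi_j|$, we obtain from Lemma 2
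$$|R_j|\le D_j+2+Z_j^2/4,\qquad|T-n|\le\sqrt n\,|Z_*|+2+Z_*^2/4.\tag{9}$$

Given $T$, the variable $D_j$ is binomial with parameters $|T-n|$ and $p_j$. Hence
$$\mathbf E(e^{D_j}\mid T)=\big(1+(e-1)p_j\big)^{|T-n|}\le e^{2p_j|T-n|}.$$
By Markov's inequality and the normal tail bound, outside an event of probability at most $(3N+2)n^{-3}=O(n^{-2})$ we have, for all $j$,
$$D_j\le2p_j|T-n|+3\log n,\qquad Z_j^2\le6\log n,\qquad Z_*^2\le6\log n .$$
Substituting these bounds and $p_j\le\|f\|h$ into (9) gives (8).

*Part (c).* Since $\omega_n(t)=B_n(t)+t\omega_n(1)$,
$$|R_j|\le2\sqrt n\,\|Y_n-B_n\|+\|f\|\,h\sqrt n\,|\omega_n(1)| .$$
Now (8) follows from (3) with $z=2c_3^{-1}\log n$ and from $P\big(|\omega_n(1)|>2\sqrt{\log n}\big)\le2n^{-2}$. ∎

## 4. References

[1] N. V. Smirnov, "On the Construction of Confidence Regions for the Density of Distribution of Random Variables," *Doklady Akademii Nauk SSSR*, Vol. 74, 1950, pp. 189-191.

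[2] P. J. Bickel and M. Rosenblatt, "On Some Global Measures of the Deviations of Density Function Estimates," *The Annals of Statistics*, Vol. 1, No. 6, 1973, pp. 1071-1095.

[3] E. Giné and R. Nickl, "Confidence Bands in Density Estimation," *The Annals of Statistics*, Vol. 38, No. 2, 2010, pp. 1122-1170.

[4] J. Komlós, P. Major and G. Tusnády, "An Approximation of Partial Sums of Independent RV's, and the Sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 32, 1975, pp. 111-131.

[5] K. S. Lii and M. Rosenblatt, "Asymptotic Behavior of a Spline Estimate of a Density Function," *Computers & Mathematics with Applications*, Vol. 1, 1975, pp. 223-235.

[6] K. S. Lii, "A Global Measure of a Spline Density Estimate," *The Annals of Statistics*, Vol. 6, No. 5, 1978, pp. 1138-1148.

[7] M. S. Muminov and Kh. Soatov, "A Note on Spline Estimator of Unknown Probability Density Function," *Open Journal of Statistics*, Vol. 1, 2011, pp. 157-160. doi:10.4236/ojs.2011.13019

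[8] J. H. Ahlberg, E. N. Nilson and J. L. Walsh, "The Theory of Splines and Their Applications," Academic Press, New York, 1967.

[9] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, "Equivalence Theory for Density Estimation, Poisson Processes and Gaussian White Noise with Drift," *The Annals of Statistics*, Vol. 32, No. 5, 2004, pp. 2074-2097.

[10] A. Carter and D. Pollard, "Tusnády's Inequality Revisited," *The Annals of Statistics*, Vol. 32, No. 6, 2004, pp. 2731-2741.

[11] H. Bohman, "Two Inequalities for Poisson Distributions," *Skandinavisk Aktuarietidskrift*, Vol. 46, 1963, pp. 47-52.

[12] P. Harremoës and G. Tusnády, "Information Divergence Is More Chi Squared Distributed than the Chi Squared Statistics," 2012, arXiv:1202.1125.

[13] D. Alfers and H. Dinges, "A Normal Approximation for Beta and Gamma Tail Probabilities," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 65, 1984, pp. 399-420.

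[14] A. M. Zubkov and A. A. Serov, "A Full Proof of Universal Inequalities for the Distribution Function of the Binomial Law," 2012, arXiv:1207.3838.
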